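\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\A{\mathbf{A}}
\def\b{\mathbf{b}}
\def\e{\mathbf{e}}
\def\M{\mathbf{M}}
\def\bB{\mathbf{B}}
\def\bl{\boldsymbol{\ell}}
\def\bom{\boldsymbol{\Omega}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\sL{\mathsf{L}}
\def\sM{\mathsf{M}}
\def\sV{\mathsf{V}}
\def\sa{\mathsf{a}}
\def\diag{\mathrm{diag}}

\begin{document}
\begin{frontmatter}

\title{A Positivstellensatz of Dimension-Free Degree for Polynomials of a Few Linear Forms on the Nonnegative Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems of $s$ polynomial inequalities of degree at most $d$ in $m$ linear forms of $n$ nonnegative variables. We prove that every infeasible system of this kind has a Positivstellensatz certificate whose degree is bounded in terms of $m$, $d$ and $s$ only. The bound, which we do not make explicit, depends neither on $n$ nor on the coefficients. This yields exact optimality certificates of constant degree for such polynomials on polyhedra in standard form with a fixed number of equations. It also yields dimension-free degree bounds for copositive matrices of fixed rank, and in Hilbert's 17th problem for polynomials of a few simultaneously diagonalizable quadratic forms. If the number of equations of the polyhedron is unrestricted, no such bound exists, even for a quadratic polynomial of two linear forms.
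\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about certificates of global optimality for
\[\mathbf{P}:\quad \rho=\inf\{h(\x):\x\in\bom\},\]
where $\bom=\{\x\in\R^n_+:\A\x=\b\}$ with $\A\in\R^{s\times n}$, and
\begin{equation}\label{sparse}
h(\x)=f(\bl^T\x),\qquad \bl\in\R^{n\times m},
\end{equation}
for some $f\in\R[X_1,\ldots,X_m]$ of degree at most $d$. We regard $m,d,s$ as fixed and $n$ as arbitrarily large.

\subsubsection{Motivation.} \cite{source} showed that the sparsity \eqref{sparse} reduces $\mathbf{P}$ to a problem in $m$ variables, extending his result for the sphere \citep{sphere}. One would like the algebraic proof that $h\geq\rho$ on $\bom$ to be as simple as in $m$ variables too. Such a proof always exists by the Positivstellensatz of \cite{krivine} and \cite{stengle}, and proofs of a given degree are the solutions of a semidefinite program \citep{parrilo}. So the question is whether \emph{the degree can be bounded independently of $n$}.

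On the sphere the answer is immediate, because the reduced problem lives on a ball, which has one constraint. On the simplex it is not. The projection $\bl^T\bom$ can be any polytope of $\R^m$, and the general degree bound of \cite{lpr} grows with the number of variables and with the number of constraints. One may also cover the projection by simplices. This solves $\mathbf{P}$ in polynomial time, but it produces one certificate per simplex, and the usual way to merge certificates multiplies their denominators.

Other known results do not answer the question. For Putinar certificates, the sharp estimates of \cite{blomenhofer} and \cite{zhao} concern a fixed feasible set, and they diverge as the positivity margin tends to zero. After the substitution $x_j=z_j^2$ the problem involves a few quadratic forms, so the algorithms of \cite{barvinok} and \cite{gp} apply, but they do not provide certificates of bounded degree. Over $\mathbb{C}$, a fixed number of equations of fixed degree has Nullstellensatz certificates of degree independent of $n$ \citep{kollar}. The real analogue is false by the knapsack lower bound of \cite{grigoriev}, so some structure is needed.

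\subsubsection{Contribution.} We obtain the following results.

(i) If $g_0,\ldots,g_s$ have degree at most $d$ and the system
\[\x\geq0,\quad g_0(\bl^T\x)\neq0,\quad g_i(\bl^T\x)\geq0\quad(1\leq i\leq s)\]
is infeasible, then it has a Positivstellensatz certificate of degree bounded in terms of $m,d,s$ only (Theorem \ref{main}). No compactness, constraint qualification or positivity margin is assumed. We do not estimate the bound, and the one implicit in the proof is very large.

(ii) Hence the exact value of $\mathbf{P}$, when finite, is certified at a level of the Positivstellensatz hierarchy that depends only on $m,d,s$. Likewise, copositivity of a matrix is certified in a degree that depends only on its rank. We also get a dimension-free bound in Hilbert's 17th problem for polynomials of a few simultaneously diagonalizable quadratic forms. To our knowledge these statements are new even when $f$ is quadratic.

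(iii) The dependence on $s$ cannot be removed. With $m=d=2$ and many equations, degree of order $\sqrt n$ may be necessary (Theorem \ref{lower}).

The idea behind (i) is to view $\x$ as a measure on the rows of $\bl$. After a change of density, $\bl^T\x$ is the mean of a bounded random vector with identity second moment. It then lies well inside the cone spanned by a bounded number of independent samples, and that cone contains no solution of the system. Two obstacles prevent this from being a proof of bounded degree. First, the change of density divides by $n$ different polynomials. Lemma \ref{inverse} inverts all of them approximately, with one common denominator of bounded degree. Second, moments see only those signs of polynomials that survive perturbations. Lemma \ref{signs} shows that such signs suffice, uniformly in the data.

Several tools are borrowed. The change of density is in the spirit of \cite{lewis}, and weighting bases by determinants is a form of volume sampling \citep{volume}. We also use bases of maximal volume, as in Auerbach's lemma, a leave-one-out count as in \cite{gw}, and dominant monomials as in \cite{purbhoo}.

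\section{Exploiting sparsity for certificates}

\subsection{Notation and definitions}

Let $[n]=\{1,\ldots,n\}$ and let $\e$ be the all-ones vector. For a tuple or set $J$ of indices and a family of scalars $(p_j)$, put $p^J=\prod_{j\in J}p_j$. For a family of vectors $(v_j)$, let $v_J$ be the matrix with columns $v_j$, $j\in J$. We write $|\cdot|$ for the Euclidean and Frobenius norms. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients.

The preordering of the orthant is
\[T=\Big\{\sum_{J\subset[n]}\sigma_J\,x^J:\ \sigma_J\in\R[\x]\text{ sums of squares}\Big\}.\]
It is closed under sums, under products, and under substituting elements of $T$ for the variables. The leading forms of the terms $\sigma_Jx^J$ are nonnegative on $\R^n_+$ and cannot cancel. So every term in a representation of $\psi\in T$ has degree at most $\deg\psi$.

A quantity is \emph{bounded} if it is at most a function of $(m,d,s)$ only. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $(m,d,s)$. A semialgebraic set has \emph{bounded format} if it is defined by sign conditions on boundedly many polynomials of bounded degree in boundedly many variables. Their coefficients are arbitrary real numbers.

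We use three classical results.

\begin{prop}\label{classical}
(a) (Tarski--Seidenberg, with the coefficients as parameters.) A coordinate projection of a set of bounded format has bounded format.

(b) \citep{krivine,stengle,lpr}. Let $G_0,\ldots,G_M\in\R[Y_1,\ldots,Y_N]$ have degree at most $\delta$. If $\{G_0\neq0,\ G_1\geq0,\ldots,G_M\geq0\}$ is empty, then
\[G_0^{2e}+\sum_{I\subset[M]}\sigma_I\,G^I=0\]
for an integer $e\geq1$ and sums of squares $\sigma_I$, where $e$ and $\deg\sigma_I$ are at most a function of $(N,M,\delta)$.

(c) \citep{putinar}. Suppose that the set of polynomials $\sigma_0+\sum_i\sigma_iG_i$, with $\sigma_i$ sums of squares, contains $\kappa-|Y|^2$ for some $\kappa\in\R$. Then it contains every polynomial that is positive on $\{G_1\geq0,\ldots,G_M\geq0\}$.
\end{prop}

For $m\geq1$ we fix
\begin{equation}\label{constants}
R^2=2m^{2m-1},\quad \varepsilon=\frac1{12R^2},\quad k=128\,mR^4.
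\end{equation}
Note that $m\varepsilon\leq1/4$. Let $\mathcal B$ be the set of matrices $U\in\R^{m\times k}$ whose columns satisfy $|u_i|\leq R$.

\begin{lem}\label{uniform}
Let $F,Q_1,\ldots,Q_N$ be boundedly many polynomials on $\R^{m\times k}$, of bounded degree and bounded norm, with $\max(F,Q_1,\ldots,Q_N)\geq c$ on $\mathcal B$. Then
\[F=\sigma_0+\sum_{i=1}^k\sigma_i\,(R^2-|u_i|^2)-\sum_{l=1}^N\sigma'_l\,Q_l\]
for sums of squares $\sigma_i,\sigma'_l$ of bounded degree.
\end{lem}

\begin{pf}
The tuples $(F,Q_1,\ldots,Q_N)$ that satisfy the hypotheses with given bounds form a compact set. For each of them, Proposition \ref{classical}(c) gives a representation of $F-c/2$. Use the same multipliers for a nearby tuple. What remains to be represented is $c/2$ plus a polynomial of fixed degree with small coefficients. This can be done in a fixed degree, because for every monomial $U^\beta$ the polynomials $\kappa\pm U^\beta$ have a representation without the $Q_l$ when $\kappa$ is large. So one degree works on a neighborhood of each tuple, and we take a finite subcover.
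\end{pf}

\subsection{Rescaling the rows}\label{sec-rescale}

Let $v_1,\ldots,v_n\in\R^m$ be the rows of $\bl$, and put
\[a=\bl^T\x=\sum_jx_jv_j,\qquad \cC=\bl^T\R^n_+.\]
In Sections \ref{sec-rescale}--\ref{sec-moment} we assume that $m\geq1$ and that the $v_j$ are nonzero and span $\R^m$. For $B=(b_1,\ldots,b_m)\in[n]^m$ let $\Delta_B=|\det v_B|$. We call $B$ a \emph{basis} if $\Delta_B>0$. In that case $\phi^B_i(w)$ denotes the $i$-th coordinate of $w\in\R^m$ in the basis $v_B$. Define the polynomials in $\x$
\[V=\sum_{B\in[n]^m}\Delta_B\,x^B,\qquad N(w)=\sum_{I\in[n]^{m-1}}|\det(w,v_I)|\,x^I,\]
and $N_j=N(v_j)$. Each coefficient of $N(w)$ is a seminorm in $w$, and $\sum_jx_jN_j=V$.

We compute in $\R[\x,1/V]$, with fractions $p/V^e$ in which $e$ and $\deg p$ are bounded. We write $p\preceq q$ if
\[q-p=\psi/V^e,\quad\psi\in T,\quad e\text{ and }\deg\psi\text{ bounded}.\]
Any number of such relations with a common bound may be added, with arbitrary nonnegative real weights. Boundedly many relations of the form $0\preceq p$ may be multiplied. In particular $0\preceq p\preceq q$ implies $p^i\preceq q^i$ for bounded $i$, and $\pm p\preceq q$ implies $p^2\preceq q^2$.

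For a basis $B$ and $j\in[n]$ put
\[\mu_B=\Delta_Bx^B/V,\qquad \pi_j=x_jN_j/V.\]
These fractions are $\succeq0$, and $\sum_B\mu_B=\sum_j\pi_j=1$. For every $i\in[m]$ we have $\sum_{B:\,b_i=j}\mu_B=\pi_j$.

The ideal change of density is $a=\sum_j\pi_j\,(V/N_j)\,v_j$. The next lemma provides a substitute $t_j$ for $V/N_j$.

\begin{lem}\label{inverse}
There are $t_1,\ldots,t_n\succeq0$ such that the fractions $\theta_j=1-t_jN_j/V$ satisfy
\[0\preceq\theta_j\preceq1,\qquad\sum_j\pi_j\theta_j\preceq\varepsilon.\]
\end{lem}

\begin{pf}
Choose an integer $p$, depending only on $m$, with $m^2/(p+1)\leq\varepsilon/2$. For a basis $B$ let $\Pi_Bw=\phi_1^B(w)\,v_{b_1}$. For a tuple of bases $\bB=(B_1,\ldots,B_p)$ put $\mu_{\bB}=\prod_\iota\mu_{B_\iota}$. For $j,l\in[n]$ let $r_j(\bB,l)$ be the largest real $r\geq0$ such that
\[r\,v_j\in\Big\{\sum_{\iota=1}^p\lambda_\iota\,\Pi_{B_\iota}v_l:\ |\lambda_\iota|\leq1\Big\}.\]
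Define
\[S_j=\sum_{\bB,\,l}r_j(\bB,l)\,\mu_{\bB}\,x_l\succeq0,\qquad Y_j=S_jN_j/V.\]

\emph{Upper bound on $Y_j$.} The triangle inequality gives $r_j(\bB,l)N_j\preceq\sum_\iota N(\Pi_{B_\iota}v_l)$. By Cramer's rule, $\Delta_B|\phi_1^B(v_l)|=\Delta_{B'}$ with $B'=(l,b_2,\ldots,b_m)$. Therefore
\[\sum_{B,\,l}\mu_B\,x_l\,N(\Pi_Bv_l)=\frac1V\sum_{B,\,l}x_{b_1}N_{b_1}\,\Delta_{B'}x^{B'}\preceq V,\]
where the last step extends the sum from bases to all $B\in[n]^m$. Hence $Y_j\preceq p$.

\emph{Lower bound on $Y_j$.} We have
\[Y_j=\sum_{\bB}\mu_{\bB}\sum_{l,\,I}r_j(\bB,l)\,|\det(v_j,v_I)|\,\frac{x_l\,x^I}{V}.\]
Fix $i\in[m]$ and insert $l$ into $I$ at position $i$, obtaining $K=(l_1,\ldots,l_m)$ with $l_i=l$. If $K$ is a basis, then $|\det(v_j,v_I)|=\Delta_K|\phi_i^K(v_j)|$. Drop the other terms and sum over $i$:
\[mY_j\succeq\sum_{\bB,\,K}\mu_{\bB}\,\mu_K\sum_{i=1}^mr_j(\bB,l_i)\,|\phi_i^K(v_j)|.\]
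Say that $(\bB,K)$ \emph{covers} $j$ if the inner sum, which is a real number, is at least $1$. Let $\chi_j$ be the sum of $\mu_{\bB}\mu_K$ over the pairs that cover $j$. Then
\[0\preceq\chi_j\preceq1,\qquad\chi_j\preceq mY_j.\]

\emph{Most indices are covered.} Fix bases $K,B_0,\ldots,B_p$. For each $i\in[m]$, select among the $p+1$ vectors $\Pi_{B_\iota}v_{l_i}$ a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the selected ones with coefficients in $[-1,1]$. In total, at most $m^2$ indices $\iota$ are selected.

Let $\iota$ be an index that is never selected, $j$ the first entry of $B_\iota$, and $\bB$ the tuple of the other $p$ bases. Then $r_j(\bB,l_i)\geq|\phi_1^{B_\iota}(v_{l_i})|$ for all $i$. Since
\[\sum_{i=1}^m\phi_1^{B_\iota}(v_{l_i})\,\phi_i^K(v_j)=\phi_1^{B_\iota}(v_j)=1,\]
the pair $(\bB,K)$ covers $j$.

Now $\sum_j\pi_j(1-\chi_j)$ is the sum of $\mu_K\mu_{B_0}\cdots\mu_{B_p}$ over the tuples for which $((B_1,\ldots,B_p),K)$ does not cover the first entry of $B_0$. This sum is unchanged if any $B_\iota$ plays the role of $B_0$. Averaging over $\iota$ gives
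\[\sum_j\pi_j(1-\chi_j)\preceq\frac{m^2}{p+1}\leq\frac\varepsilon2.\]

\emph{Conclusion.} Put $\omega=1/(mp)$ and choose an integer $q\geq1$, depending only on $m$, with $(1-\omega)^q\leq\varepsilon/2$. Let
\[t_j=\frac{S_j}{p}\sum_{i=0}^{q-1}(1-Y_j/p)^i\succeq0.\]
Then $\theta_j=(1-Y_j/p)^q\succeq0$ and $1-\theta_j=t_jN_j/V\succeq0$. Moreover
\[\theta_j\preceq(1-\omega\chi_j)^q\preceq1-\chi_j+(1-\omega)^q.\]
For the last step, the polynomial $1-z+(1-\omega)^q-(1-\omega z)^q$ is nonnegative on $[0,1]$ by convexity. By the Markov--Luk\'acs theorem it lies in the preordering generated by $z$ and $1-z$, and we substitute $z=\chi_j$. Multiplying by $\pi_j$ and summing over $j$ completes the proof.
\end{pf}

Put
\[\xi_j=t_jv_j,\qquad\bar\xi=\sum_j\pi_j\xi_j,\qquad\M=\sum_j\pi_j\,\xi_j\xi_j^T.\]
For a symmetric matrix $\M$ let $q_{\M}(z)=z^T\mathrm{adj}(\M)\,z$. If $\M$ is invertible, this equals $\det(\M)\,z^T\M^{-1}z$.

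\begin{prop}\label{rescale}
For all $j\in[n]$,
\begin{align}
V^2&\preceq2\,m!\,\det\M,\label{r1}\\
q_{\M}(\xi_j)&\preceq R^2\det\M,\label{r2}\\
q_{\M}(a-\bar\xi)&\preceq\varepsilon^2R^2\det\M.\label{r3}
\end{align}
\end{prop}

\begin{pf}
For $J\in[n]^m$ let $\Theta_J=t^J\Delta_J/V$. The Cauchy--Binet formula gives
\begin{align}
m!\,\det\M&=V^2\sum_{J\in[n]^m}\pi^J\,\Theta_J^2,\nonumber\\
(m-1)!\,q_{\M}(z)&=\sum_{I\in[n]^{m-1}}\pi^I\det(z,\xi_I)^2.\label{cb}
\end{align}
Since $\pi_jt_j=x_j(1-\theta_j)$ and $0\preceq\theta_j\preceq1$,
\[\sum_J\pi^J\Theta_J=\sum_B\mu_B\prod_{i=1}^m(1-\theta_{b_i})\succeq1-m\sum_j\pi_j\theta_j\succeq\frac34.\]
Together with $\Theta_J^2\succeq2\Theta_J-1$, this proves \eqref{r1}.

For $w_1,\ldots,w_r\in\R^m$ with $r\leq m$, let
\[N(w_1,\ldots,w_r)=\sum_{I\in[n]^{m-r}}|\det(w_1,\ldots,w_r,v_I)|\,x^I.\]
For every $B\in[n]^m$, Cramer's identity reads
\[\det(v_B)\,w_1=\sum_{i=1}^m\pm\det(w_1,v_{B^{(i)}})\,v_{b_i},\]
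where $B^{(i)}$ is $B$ without its $i$-th entry. Apply $N(\cdot,w_2,\ldots,w_r)$, multiply by $x^B$ and sum over $B$. For $r\geq2$ this gives
\[V\,N(w_1,\ldots,w_r)\preceq m\,N(w_1)\,N(w_2,\ldots,w_r).\]
By induction, $V^{m-1}\Delta_{(j,I)}\preceq m^{m-1}N_j\prod_{i\in I}N_i$ for all $I\in[n]^{m-1}$. Multiply by $t^I/V^{m-1}$ and use $0\preceq t_iN_i/V\preceq1$ to get
\[\pm\det(v_j,\xi_I)\preceq t^I\Delta_{(j,I)}\preceq m^{m-1}N_j.\]
As $\xi_j=t_jv_j$ and $a-\bar\xi=\sum_jx_j\theta_jv_j$, it follows that
\begin{align*}
\pm\det(\xi_j,\xi_I)&\preceq m^{m-1}V,\\
\pm\det(a-\bar\xi,\xi_I)&\preceq m^{m-1}\varepsilon V.
\end{align*}
Square these relations, insert them in \eqref{cb}, and use \eqref{r1}. This yields \eqref{r2} and \eqref{r3}.
\end{pf}

\subsection{Detection by stable signs}

For a polynomial $Q$ on $\R^{m\times k}$ and $G\in\R^{m\times k}$, let $\|Q\|_G$ be the norm of the polynomial $Z\mapsto Q(GZ)$ on $\R^{k\times k}$. If $Q(G)\geq c\|Q\|_G>0$, then the sign of $Q$ at $G$ survives perturbations of a fixed size relative to $G$. Call $Q$ \emph{multihomogeneous} if it is homogeneous in each column.

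The next lemma detects by such signs that a cone meets a given set $W$. The set may be arbitrarily thin, and the constant $c$ does not depend on its coefficients.

\begin{lem}\label{signs}
Let $W\subset\R^m$ have bounded format. There are a constant $c$ and a family $\cQ$ of boundedly many nonzero multihomogeneous polynomials on $\R^{m\times k}$, of bounded degree, with the following property. For every $G\in\R^{m\times k}$ of rank $m$ with $G\e\in W$, there is a subfamily $\cQ_G\subset\cQ$ such that:

(a) $Q(G)\geq c\,\|Q\|_G>0$ for all $Q\in\cQ_G$.

(b) If $H\in\R^{m\times k}$ and $Q(H)>0$ for all $Q\in\cQ_G$, then the cone $H\R^k_+$ meets $W$.
\end{lem}

\begin{pf}
Let $\mathcal U=\{H:H\R^k_+\cap W\neq\emptyset\}$. By Proposition \ref{classical}(a), membership in $\mathcal U$ is determined by the signs of a family $\cP$ of at most $N_0$ nonzero polynomials of degree at most $\delta$, where $N_0$ and $\delta$ depend only on $(m,d,s)$. Put $\Lambda=2(\delta+1)^k$. There are at most $\Lambda/2$ monomials of degree at most $\delta$ in $\y\in\R^k$.

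\emph{Two finite test sets.} Let $\mathcal Y$ consist of the points
\[\big(\zeta,\zeta^{\delta+1},\ldots,\zeta^{(\delta+1)^{k-1}}\big),\quad\zeta=\Lambda^{3i},\quad i=0,\ldots,N_0\Lambda^2.\]
Take at most $N_0$ nonzero polynomials in $\y$ of degree at most $\delta$. The ratio of two distinct nonzero terms of one of them is a constant times a nonzero integer power of $\zeta$. So its absolute value lies in $[1/\Lambda,\Lambda]$ for at most one $i$. Hence there is a point of $\mathcal Y$ at which each of the polynomials has a \emph{dominant} term, that is, one at least $\Lambda$ times larger in absolute value than each of its other terms.

Let $\Gamma$ be a grid of matrices $\gamma=\mathrm{I}_k+Z$, where each entry of $Z$ takes $N_0\delta+1$ values in $[0,1]$. Choose these values so small that every $\gamma\in\Gamma$ is invertible and
\begin{equation}\label{inside}
\gamma^{-1}\diag(\y)^{-1}\e\geq0\qquad\text{for all }\y\in\mathcal Y.
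\end{equation}
No nonzero polynomial of degree at most $N_0\delta$ vanishes on $\Gamma$. So for at most $N_0$ polynomials $F_i$ of degree at most $\delta$ and norm one, $\max_{\gamma\in\Gamma}\min_i|F_i(\gamma)|$ is positive. By compactness it is at least a constant $c_1$.

\emph{The family $\cQ$.} For $P\in\cP$ and $\gamma\in\Gamma$ expand
\begin{equation}\label{expand}
P(H\,\diag(\y)\,\gamma)=\sum_{\beta}P_{\gamma,\beta}(H)\,\y^\beta,
\end{equation}
where $\beta$ runs over the exponents of degree at most $\delta$. The polynomial $P_{\gamma,\beta}$ is multihomogeneous of multidegree $\beta$. For each choice of such exponents $\alpha=(\alpha_P)_{P\in\cP}$, consider the rational polyhedral cone of vectors $\nu=(\nu_{P,\beta})_{P\in\cP,\,\beta\neq\alpha_P}$ with
\begin{equation}\label{balance}
\nu\geq0,\qquad\sum_{P,\beta}\nu_{P,\beta}\,(\beta-\alpha_P)=0.
\end{equation}
Fix a finite set $\mathcal N_\alpha$ of nonzero integer generators of this cone. Only finitely many cones arise for given $k,\delta,N_0$, so the number and the entries of the generators can be taken bounded. For $\nu\in\mathcal N_\alpha$ let
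\[Q_{\gamma,\alpha,\nu}=\prod_{P,\beta}(2P_{\gamma,\alpha_P})^{2\nu_{P,\beta}}-\prod_{P,\beta}(\Lambda P_{\gamma,\beta})^{2\nu_{P,\beta}}.\]
It is multihomogeneous by \eqref{balance}. Let $\cQ$ consist of the nonzero polynomials among the $\pm P_{\gamma,\beta}$ and the $Q_{\gamma,\alpha,\nu}$.

\emph{Proof of (a).} Since $G$ has rank $m$, the map $Z\mapsto GZ$ is onto, and so $\|P\|_G>0$. Choose $\gamma\in\Gamma$ with $|P(G\gamma)|\geq c_1\|P\|_G$ for all $P\in\cP$. Then choose $\y_0\in\mathcal Y$ at which each polynomial \eqref{expand}, with $H=G$, has a dominant term. Let $\alpha_P$ be the exponent of that term.

Setting $\y=\e$ in \eqref{expand} shows that some $|P_{\gamma,\beta}(G)|$ is at least $2c_1\|P\|_G/\Lambda$. As $\mathcal Y$ is a fixed finite set of positive vectors, dominance gives
\begin{equation}\label{low}
|P_{\gamma,\alpha_P}(G)|\geq c_2\|P\|_G.
\end{equation}
Also $P_{\gamma,\beta}(GZ)$ is the coefficient of $\y^\beta$ in $P(G\,Z\,\diag(\y)\,\gamma)$, and therefore
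\begin{equation}\label{up}
\|P_{\gamma,\beta}\|_G\leq C\|P\|_G\qquad\text{for all }\beta.
\end{equation}
Let $\cQ_G$ consist of the polynomials $\pm P_{\gamma,\alpha_P}$, with the sign that makes them positive at $G$, and of the $Q_{\gamma,\alpha,\nu}$ for $\nu\in\mathcal N_\alpha$. For the former, (a) follows from \eqref{low} and \eqref{up}. For the latter, raise the dominance inequalities to the powers $2\nu_{P,\beta}$ and multiply them. The powers of $\y_0$ cancel by \eqref{balance}, and since $\nu\neq0$ we get
\[Q_{\gamma,\alpha,\nu}(G)\geq3\prod_{P,\beta}P_{\gamma,\alpha_P}(G)^{2\nu_{P,\beta}}>0.\]
The norm $\|\cdot\|_G$ is submultiplicative, so \eqref{low} and \eqref{up} give (a) again.

\emph{Proof of (b).} We look for $\y>0$ such that
\begin{equation}\label{logsys}
(\beta-\alpha_P)\cdot\log\y<\log\frac{2\,|P_{\gamma,\alpha_P}(H)|}{\Lambda\,|P_{\gamma,\beta}(H)|}
\end{equation}
for all $P$ and $\beta\neq\alpha_P$ with $P_{\gamma,\beta}(H)\neq0$. By Motzkin's transposition theorem, this strict linear system in $\log\y$ is solvable provided that every nonzero $\nu$ satisfying \eqref{balance} and supported on these pairs has positive scalar product with the right-hand sides. Such a $\nu$ is a positive combination of elements of $\mathcal N_\alpha$ supported on the same pairs. For those, the condition is exactly $Q_{\gamma,\alpha,\nu}(H)>0$. So $\y$ exists.

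By \eqref{logsys}, the term of exponent $\alpha_P$ in \eqref{expand} outweighs all other terms together. Hence every $P\in\cP$ has the same nonzero sign at $H\,\diag(\y)\,\gamma$ and at $G\,\diag(\y_0)\,\gamma$. The second matrix lies in $\mathcal U$, because its cone contains $G\e$ by \eqref{inside}. So the first one lies in $\mathcal U$ too. Its cone is contained in $H\R^k_+$, since $\diag(\y)\,\gamma$ has nonnegative entries.
\end{pf}

\subsection{A moment system of bounded size}\label{sec-moment}

Let $W\subset\R^m$ have bounded format, suppose that $W\cap\cC=\emptyset$, and let $\cQ$ be as in Lemma \ref{signs}. The \emph{type} of $J\in[n]^k$ is
\[\tau(J)=\{Q\in\cQ:\ Q(v_J)\leq0\}.\]
Below, $\tau$ runs over the types that occur. There are boundedly many of them.

Fix an integer $r\geq4$. We introduce real unknowns $\sa\in\R^m$ and $\sV\in\R$, and unknown linear functionals $\sL$ and $\sL_\tau$. These act on the polynomials of degree at most $r$ in $z\in\R^m$ and in $Z=(z_1,\ldots,z_k)\in\R^{m\times k}$, respectively, and are encoded by their values on monomials. Put $\sM=\sL(zz^T)$ and consider the following conditions.

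(C1) $\sL(1)=1$, and for all monomials of degree at most $r$,
\[\sum_\tau\sL_\tau(z_1^{\beta_1}\cdots z_k^{\beta_k})=\sL(z^{\beta_1})\cdots\sL(z^{\beta_k}).\]

(C2) $\sL_\tau(w\,F^2)\geq0$ for all $\tau$ and all polynomials $F$ such that $wF^2$ has degree at most $r$ in $Z$, where $w$ is any of
\[1,\qquad R^2\det\sM-q_{\sM}(z_i)\ \ (i\in[k]),\qquad-Q\ \ (Q\in\tau).\]

(C3) $\sV^2\leq2\,m!\,\det\sM$ and $q_{\sM}(\sa-\sL(z))\leq\varepsilon^2R^2\det\sM$.

Condition (C2) says that certain localizing matrices are positive semidefinite, and we express it by the nonnegativity of their principal minors. For bounded $r$, the system is thus a list of boundedly many polynomial inequalities $G_i\geq0$, of bounded degree, in boundedly many unknowns.

The \emph{canonical values} of the unknowns are the elements of $\R[\x,1/V]$ given by $\sa=a$, $\sV=V$ and
\[\sL(F)=\sum_j\pi_jF(\xi_j),\qquad\sL_\tau(F)=\sum_{J:\,\tau(J)=\tau}\pi^JF(\xi_J).\]

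\begin{prop}\label{lift}
There is a bounded $r$ such that:

(a) At the canonical values, $G_i\succeq0$ for all $i$.

(b) No real solution of (C1)--(C3) has $\sV>0$ and $\sa\in W$.
\end{prop}

\begin{pf}
(a) This holds for every bounded $r$. Condition (C1) holds identically, and (C3) is \eqref{r1} and \eqref{r3}. In (C2) we have $w(\xi_J)\succeq0$ whenever $\tau(J)=\tau$. For the second kind of $w$ this is \eqref{r2}. For $Q\in\tau$ of multidegree $\alpha$ it follows from
\[-Q(\xi_J)=-Q(v_J)\,t_{j_1}^{\alpha_1}\cdots t_{j_k}^{\alpha_k}.\]
Each localizing matrix has the form $\sum_J\pi^Jw(\xi_J)\,\mathbf m_J\mathbf m_J^T$, where $\mathbf m_J$ is a vector of monomials in $\xi_J$. By the Cauchy--Binet formula, each principal minor is a sum of terms, each of which is a square times a product of boundedly many factors $\pi^Jw(\xi_J)$. So the minor is $\succeq0$.

(b) Suppose that such a solution exists. The constants below do not depend on $r$, which we choose at the end. By (C1) and (C2) the matrix $\sM$ is positive semidefinite, and by (C3) it is invertible. We use the coordinates $u=\sM^{-1/2}z$ and $U=\sM^{-1/2}Z$, and put $b=\sM^{-1/2}\sa$. Then $\sL(uu^T)=\mathrm{I}_m$, and (C1)--(C3) give
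\[|\sL(u)|\leq1,\quad\sL(|u|^4)\leq mR^2,\quad|b-\sL(u)|\leq\varepsilon R.\]
In particular $|b|\leq2$. Let
\[\Psi(U)=\big|\tfrac1kU\e-b\big|^2+\big|\tfrac1kUU^T-\mathrm{I}_m\big|^2.\]
By the product rule (C1), the usual computation of the variance of an empirical mean applies. With \eqref{constants} it gives
\begin{align}
\sum_\tau\sL_\tau(\Psi)&=|\sL(u)-b|^2+\frac{\sL(|u|^4)-|\sL(u)|^2}{k}\nonumber\\
&\leq\varepsilon^2R^2+\frac{mR^2}{k}<\frac1{32R^2}.\label{lln}
\end{align}

For $Q\in\cQ$ let $\tilde Q(U)=Q(\sM^{1/2}U)$ and $\hat Q=\tilde Q/\|\tilde Q\|$. We claim that there is a constant $c_0$ such that, for every type $\tau$ and every $U\in\mathcal B$,
\begin{equation}\label{claim}
\Psi(U)\leq\frac1{16R^2}\ \Longrightarrow\ \hat Q(U)\geq c_0\text{ for some }Q\in\tau.
\end{equation}
Indeed, for such a $U$ the eigenvalues of $S=UU^T/k$ are at least $1/2$, and $|b-U\e/k|\leq1/(4R)$. The numbers
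\[\lambda_i=\tfrac1k\big(1+u_i^TS^{-1}(b-\tfrac1kU\e)\big),\qquad i\in[k],\]
therefore lie in $[\frac1{2k},\frac3{2k}]$, and they satisfy $U\lambda=b$. So $G=\sM^{1/2}U\diag(\lambda)$ has rank $m$, and $G\e=\sa\in W$.

Take $J$ of type $\tau$. The cone $v_J\R^k_+$ lies in $\cC$ and thus misses $W$. By Lemma \ref{signs}(b), some $Q\in\cQ_G$ has $Q(v_J)\leq0$, that is, $Q\in\tau$. The matrix $E=\diag(\lambda)^{-1}U^T(UU^T)^{-1}$ has bounded entries and satisfies $GE=\sM^{1/2}$. Hence $\tilde Q(Y)=Q(G\,EY)$, and $\|\tilde Q\|\leq C\|Q\|_G$. Since $Q$ is multihomogeneous and $0<\lambda_i\leq1$, Lemma \ref{signs}(a) gives
\[\tilde Q(U)\geq Q(G)\geq c\,\|Q\|_G\geq(c/C)\,\|\tilde Q\|.\]
This proves \eqref{claim}.

By \eqref{claim}, Lemma \ref{uniform} applies to $F=\Psi-1/(32R^2)$ and the polynomials $\hat Q$, $Q\in\tau$. It gives a representation of $F$ whose terms have degree at most a function of $(m,d,s)$. Take $r\geq4$ at least that large. By (C2), $\sL_\tau$ is nonnegative on each term, and so $\sL_\tau(\Psi)\geq\sL_\tau(1)/(32R^2)$. Summing over $\tau$ contradicts \eqref{lln}.
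\end{pf}

\subsection{The Positivstellensatz}

\begin{thm}\label{main}
For all $m,d,s$ there is an integer $D=D(m,d,s)$ with the following property. For every $n$, every $\bl\in\R^{n\times m}$ and all $g_0,\ldots,g_s\in\R[X_1,\ldots,X_m]$ of degree at most $d$, statements (a) and (b) are equivalent.

(a) No $\x\in\R^n_+$ satisfies $g_0(\bl^T\x)\neq0$ and $g_i(\bl^T\x)\geq0$ for all $i\in[s]$.

(b) There are an integer $1\leq e\leq D$ and polynomials $\psi_I\in T$ of degree at most $D$ such that
\begin{equation}\label{cert}
g_0(\bl^T\x)^{2e}+\sum_{I\subset[s]}\psi_I(\x)\prod_{i\in I}g_i(\bl^T\x)=0.
\end{equation}
\end{thm}

\begin{pf}
(b) $\Rightarrow$ (a) follows by evaluating \eqref{cert}.

(a) $\Rightarrow$ (b). If $\bl=0$, the $g_i(\bl^T\x)$ are constants and the claim is clear. Otherwise discard the variables with $v_j=0$ and restrict the $g_i$ to the span of the $v_j$. This does not increase $m$, so the assumptions of Section \ref{sec-rescale} may be made. By (a), the set $W_0=\{g_0\neq0,\ g_1\geq0,\ldots,g_s\geq0\}$ misses $\cC$.

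\emph{Step 1: a perturbation.} Proposition \ref{lift} needs $\sV>0$, so we first push $\x$ into the interior of the orthant. By Carath\'eodory's theorem, $\cC$ is the union of the cones $\cC_B=\{\phi^B_1\geq0,\ldots,\phi_m^B\geq0\}$ over all bases $B$. For each $B$, Proposition \ref{classical}(b) gives an identity in $X\in\R^m$,
\begin{equation}\label{local}
g_0^{2e_0}+\sum_{I\subset[s],\,K\subset[m]}\sigma^B_{I,K}\,g^I\prod_{i\in K}\phi_i^B=0.
\end{equation}
After multiplying by even powers of $g_0$, the bounded exponent $e_0\geq1$ is the same for all $B$. Let $2e_1$ be a bounded even upper bound on the degrees of all terms. Put $\omega(X)=(1+|X|^2)^{e_1}$ and $w=\sum_jv_j$.

Suppose that $X\in W_0$, $\eta\in[0,1]$ and $X+\eta w\in\cC_B$. In \eqref{local}, replace each $\phi_i^B(X)$ by $\phi_i^B(X+\eta w)$. The sum becomes nonnegative, and it changes by at most $\kappa_1\eta\,\omega(X)$. Here $\kappa_1$ depends on the data, but not on $X$, $\eta$ or $B$. Thus
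\[g_0(X)^{2e_0}\leq\kappa_1\,\eta\,\omega(X).\]
Choose a real $\kappa>0$ with $\kappa\kappa_1<1$ and $\kappa g_0^{2e_0}\leq\omega$ on $\R^m$. The last inequality fails for $\eta=\kappa g_0(X)^{2e_0}/\omega(X)$. Hence the polynomial map
\[\Phi(X)=\omega(X)\,X+\kappa\,g_0(X)^{2e_0}\,w\]
sends $W_0$ onto a set $W$ that misses $\cC$. By Proposition \ref{classical}(a), $W$ has bounded format. Define
\[x_j'=\omega(a)\,x_j+\kappa\,g_0(a)^{2e_0}\in T,\qquad j\in[n].\]
The form $V$ has degree $m$ and nonnegative coefficients. So with $\kappa_2=\kappa^mV(\e)>0$,
\begin{equation}\label{subst}
\bl^T\x'=\Phi(a),\qquad V(\x')-\kappa_2\,g_0(a)^{2me_0}\in T.
\end{equation}

\emph{Step 2: a system of bounded size.} Apply Proposition \ref{lift} to $W$. Write the canonical values of the moments as $\mathbf p(\x)/V(\x)^{e_2}$, where $\mathbf p$ is a vector of polynomials and $e_2$ and $\deg\mathbf p$ are bounded. Replace the moment unknowns by $\mathsf p/\sV^{e_2}$, and multiply each $G_i$ by a large enough bounded power of $\sV$. We obtain polynomials $\tilde G_i(\sa,\sV,\mathsf p)$ of bounded degree with
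\begin{equation}\label{inT}
\tilde G_i(\bl^T\x,V(\x),\mathbf p(\x))\in T.
\end{equation}
Consider the following system in the real unknowns $(X,\sa,\sV,\mathsf p)$:
\begin{gather*}
g_0(X)\neq0,\qquad g_i(X)\geq0\quad(i\in[s]),\\
\pm(\sa-\Phi(X))\geq0,\qquad\sV-\kappa_2\,g_0(X)^{2me_0}\geq0,\\
\tilde G_i(\sa,\sV,\mathsf p)\geq0\quad\text{for all }i.
\end{gather*}
A solution would have $\sa\in W$ and $\sV>0$, so there is none by Proposition \ref{lift}(b). The number of unknowns, the number of constraints and their degrees are bounded. By Proposition \ref{classical}(b), the system has a certificate of bounded degree.

\emph{Step 3: substitution.} In that certificate set $X=\bl^T\x$ and
\[(\sa,\sV,\mathsf p)=(\bl^T\x',V(\x'),\mathbf p(\x')).\]
The constraints in the second line of the system become elements of $T$ by \eqref{subst}. So do those in the third line, by \eqref{inT} and because $x_j'\in T$. The substituted polynomials have bounded degree. Grouping terms according to the factors $g_i$ gives \eqref{cert}, with $e$ and $\deg\psi_I$ bounded.
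\end{pf}

\subsection{Some applications}

\subsubsection{Optimization on a polyhedron.} We return to problem $\mathbf{P}$. The canonical simplex is the case $s=1$.

\begin{cor}\label{poly}
There is $D=D(m,d,s)$ with the following property. Let $h$ be as in \eqref{sparse} with $\deg f\leq d$, let $\A\in\R^{s\times n}$, $\b\in\R^s$ and $\lambda\in\R$. Then $h\geq\lambda$ on $\bom$ if and only if
\begin{equation}\label{optcert}
\psi_1\,(h-\lambda)=(h-\lambda)^{2e}+\psi_0+\sum_{i=1}^sp_i\,(\A\x-\b)_i
\end{equation}
for some $1\leq e\leq D$ and some $\psi_0,\psi_1\in T$, $p_i\in\R[\x]$ of degree at most $D$.
\end{cor}

\begin{pf}
At a point of $\bom$ with $h<\lambda$, the left side of \eqref{optcert} would be nonpositive and the right side positive. Conversely, apply Theorem \ref{main} to the $m+s$ linear forms $(\bl^T\x,\A\x)$ and the system
\[h-\lambda\neq0,\qquad\lambda-h\geq0,\qquad\pm(\A\x-\b)\geq0.\]
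The terms that contain a factor $\pm(\A\x-\b)_i$ form the last sum in \eqref{optcert}.
\end{pf}

For given $\lambda$ and $e$, \eqref{optcert} is a semidefinite feasibility problem of size $n^{O(D)}$. It is stated in the original variables and requires no knowledge of $\bl$, of $f$, or of the facets of $\bl^T\bom$. The value $\lambda=\rho$ is allowed whenever $\rho$ is finite.

\subsubsection{Copositive matrices.} A quadratic form of rank $m$ is a polynomial of $m$ linear forms. So Corollary \ref{poly} with $s=0$ gives the following.

\begin{cor}
There is $D=D(m)$ such that a real symmetric matrix $\mathbf S$ of any size and of rank at most $m$ is copositive if and only if
\[\psi_1\cdot\x^T\mathbf S\x=(\x^T\mathbf S\x)^{2e}+\psi_0\]
for some $1\leq e\leq D$ and $\psi_0,\psi_1\in T$ of degree at most $D$.
\end{cor}

It matters that $\psi_1$ may depend on $\mathbf S$. With the prescribed multipliers $(\e\cdot\x)^r$ of Parrilo's hierarchy, no fixed level certifies all copositive $5\times5$ matrices \citep{ddgh}.

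\subsubsection{Hilbert's 17th problem.} Substituting squares for the nonnegative variables turns elements of $T$ into sums of squares.

\begin{cor}
Let $q_1,\ldots,q_m$ be quadratic forms on $\R^n$ that are diagonal in a common basis. Let $\deg f\leq d$, and suppose that
\[h(u,z)=f(u,q_1(z),\ldots,q_m(z))\]
is nonnegative on $\R^l\times\R^n$. Then $\sigma_1h=h^{2e}+\sigma_0$ for sums of squares $\sigma_0,\sigma_1$, where $e\geq1$ and the degrees of $\sigma_0,\sigma_1$ are at most a function of $(l,m,d)$.
\end{cor}

\begin{pf}
After a linear change of variables, $q(z)=\bl^T\x$ with $x_j=z_j^2$. The polynomial $f(u^+-u^-,\bl^T\x)$ involves $l+m$ linear forms and is nonnegative for $u^+,u^-,\x\geq0$. Apply Corollary \ref{poly} with $s=0$ and $\lambda=0$. Then substitute $x_j=z_j^2$ and $u_i^\pm=(u_i\pm1)^2/4$.
\end{pf}

For example, let $F_1,\ldots,F_n$ be nonnegative polynomials of degree at most $d$ on $\R^l$. The coefficients in $u$ of $\sum_jz_j^2F_j(u)$ are diagonal quadratic forms in $z$. So this polynomial has a sum of squares multiplier whose degree does not depend on $n$, although in general no single multiplier serves all nonnegative polynomials of a given degree \citep{reznick}.

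\section{Polyhedra with many equations}

We now show that the bound in Corollary \ref{poly} must depend on $s$. The polytope adapts the NP-hardness construction of \cite{matsui}. We combine it with the following theorem of \cite{grigoriev} and \cite{laurent}. For odd $N\geq3$ there is a linear functional $\mathcal E$ on the polynomials of degree at most $N-1$ in $y_1,\ldots,y_N$ such that $\mathcal E(1)=1$, $\mathcal E$ is nonnegative on squares, and $\mathcal E$ vanishes on the multiples of $y_i^2-y_i$ and of $\sum_iy_i-N/2$.

\begin{thm}\label{lower}
For every odd $N\geq3$ there are a nonempty polytope $\bom=\{\x\in\R^n_+:\A\x=\b\}$ with $n\leq2N^2$ and a quadratic polynomial $h$ of two linear forms, with $\rho>0$, such that the following holds. For every $\lambda\in(0,\rho]$, every identity \eqref{optcert} has a term of degree at least $N/4$.
\end{thm}

\begin{pf}
The variables are $x_i$ for $i\in[N]$, and $x_{ij}^{\alpha\beta}$ for $i<j$ and $\alpha,\beta\in\{0,1\}$. The equations are $\sum_ix_i=N/2$ and
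\[\sum_{\alpha,\beta}x_{ij}^{\alpha\beta}=1,\quad x_{ij}^{10}+x_{ij}^{11}=x_i,\quad x_{ij}^{01}+x_{ij}^{11}=x_j.\]
The point $x_i=1/2$, $x_{ij}^{\alpha\beta}=1/4$ is feasible. Let $h=X_2-X_1^2$, where
\[X_1=\sum_i4^ix_i,\qquad X_2=\sum_i16^ix_i+2\sum_{i<j}4^{i+j}x_{ij}^{11}.\]
On $\bom$, the number $x_{ij}^{11}-x_ix_j$ is the covariance of two Bernoulli variables with means $x_i$ and $x_j$. Its absolute value is therefore at most $x_j(1-x_j)$. Since $2\sum_{i<j}4^{i-j}\leq2/3$,
\[h\geq\frac13\sum_j16^j\,x_j(1-x_j)\qquad\text{on }\bom.\]
As $N$ is odd, some $x_j$ is fractional. So $h>0$ on the compact set $\bom$, and $\rho>0$.

Suppose that all terms of \eqref{optcert} have degree at most $\delta$, with $4\delta\leq N-1$. Put $y_i^{(1)}=y_i$ and $y_i^{(0)}=1-y_i$, and substitute $x_i=y_i$ and $x_{ij}^{\alpha\beta}=y_i^{(\alpha)}y_j^{(\beta)}$. Then $h$ becomes $\sum_i16^i(y_i-y_i^2)$, and each $(\A\x-\b)_i$ becomes $0$ or $\sum_jy_j-N/2$. Each summand $x^Jp^2$ of $\psi_0$ or $\psi_1$ agrees on $\{0,1\}^N$ with the square $(x^Jp)^2$, whose degree in $\y$ is at most $4\delta$. Their difference is a sum of multiples of the $y_i^2-y_i$ of at most that degree. Hence $\mathcal E(\psi_0)\geq0$ and $\mathcal E(\psi_1)\geq0$. Applying $\mathcal E$ to \eqref{optcert} gives
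\[-\lambda\,\mathcal E(\psi_1)=\lambda^{2e}+\mathcal E(\psi_0),\]
which is impossible for $\lambda>0$.
\end{pf}

Among the domains treated in \cite{source}, the sphere, the simplex and polyhedra with few equations thus admit certificates of dimension-free degree, whereas general polytopes do not. The box $[-1,1]^n$ needs $n$ equations in standard form and is covered by neither theorem. We leave that case open.

\end{document}
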